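\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Lo}{\mathscr{L}}
\newcommand{\To}{\mathscr{T}}
\newcommand{\Yo}{\mathscr{Y}}
\newcommand{\VB}{\mathcal{V}_{\mathscr{B}}}

\title{\LARGE\bf Robust team policy iteration:\\ a correction and a short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust team Markov games describe cooperating agents who know their transition probabilities only up to an uncertainty set. Huang, Cao, and Wang proposed to solve them by robust approximate Team Policy Iteration (raTPI), and their main theorem states that it converges monotonically and stops with a near-optimal policy. However, that theorem is false as stated: on a two-state game, with exact arithmetic and the recommended initialization, raTPI oscillates forever. We change one line of the algorithm, the evaluation update, and obtain convergence and termination from a single induction. The proof covers the whole original range of approximation tolerances, all evaluation lengths, and all initial vectors, and it uses only the contraction principle. We also recover monotonicity, and the claimed asymptotic rate without its extra hypothesis. Two estimates must be amended, as examples show. The unchanged exact algorithm converges for discount factors below $1/3$, and this constant is best possible.
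\end{abstract}

\begin{IEEEkeywords}
Robust dynamic programming, team Markov games, modified policy iteration, Gauss--Seidel iteration.
\end{IEEEkeywords}

\section{INTRODUCTION}
\IEEEPARstart{T}{eam} Markov games are sequential decision problems in which all players share one objective. In the robust version, the team maximizes its discounted return against the least favorable transition probabilities in a given set. The raTPI algorithm of Huang, Cao, and Wang~\cite{HCW} alternates one Gauss--Seidel sweep of policy improvement with several sweeps of policy evaluation, and it allows a bounded error in every update.

The main result of~\cite{HCW} is the convergence theorem for this algorithm: Theorem~3 for exact updates, extended to inexact ones in Theorem~4. Its proof uses matrix splittings, two comparison sequences, six lemmas, and four successive cases. However, raTPI keeps the adversary's choice frozen during evaluation. Its iterates can therefore overshoot the optimal value, and the theorem fails. All our statements about~\cite{HCW} concern the arXiv text. We have not examined the later journal article~\cite{HCWj}.

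\subsection{Related work}
The robust Bellman equation is due to Nilim and El~Ghaoui~\cite{NE} and Iyengar~\cite{Iy}. Freezing both sides during evaluation goes back to Pollatschek and Avi-Itzhak~\cite{PA}, who proved convergence under a restrictive condition. Van der Wal~\cite{vdW} showed that their method can cycle. Our first example follows his idea, and shows that a monotone start and finitely many evaluation sweeps do not prevent cycling. Convergent variants that keep frozen evaluation use lookahead~\cite{WS} or residual tests~\cite{BHP}.

The closest positive results are those of van der Wal~\cite{vdW} and Kaufman and Schaefer~\cite{KS}, in which the adversary responds anew at each evaluation step; see also~\cite{HPW}. The classical proof for modified policy iteration~\cite[Sec.~6.5]{Pu}, which~\cite{HCW} adapts, rests on the iterates being increasing. Approximation errors destroy this property and call for a separate analysis~\cite[Sec.~2.5]{Be}. For asynchronous computation, Bertsekas and Yu~\cite{BY} safeguard evaluation by the value stored at the last improvement. The one-sided updates of Singh and Gullapalli~\cite{SG} are an earlier relative.

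\subsection{Contributions}
We disprove the theorem of~\cite{HCW} and prove a corrected one. The correction combines the renewed minimization of~\cite{vdW,KS} with the safeguard of~\cite{BY}. Our observation is that each number the algorithm writes then obeys the error bound of approximate value iteration. The standard shrinking-box induction~\cite[Sec.~2.6]{Be} thus handles all four cases of~\cite{HCW} at once, and it yields exactly the tolerance range claimed there (Theorem~\ref{thm1}). No comparison sequence, splitting theorem, monotone start, or separate error analysis is needed. Monotonicity follows by the classical argument, and the rate estimate by a one-step recursion (Theorem~\ref{thm2}). Proposition~\ref{prop1} gives guarantees for the unchanged algorithm.

\textbf{Notation}: We write $\|\cdot\|$ for the maximum norm on $\mathcal{V}=\mathbb{R}^m$ and for the induced matrix norm. Inequalities and extrema of vectors are taken entry by entry.

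\section{Problem formulation and preliminaries}
We recall the model of~\cite{HCW} and then fix the operators used in the proofs.

\subsection{Team Markov games}
The states are $1,\ldots,m$, the joint actions form a finite set $\mathcal{A}$, and $r(k,a,l)$ is the team-average payoff for moving from $k$ to $l$ under $a$. The discount factor is $\lambda\in(0,1)$. (For $\lambda=0$, one improvement sweep solves the problem.) A decision rule $d$ assigns a joint action to each state. Given a transition matrix $P$, its value $v_{(d,P)}$ is the fixed point of
\[
(\Lo_{d,P}w)(k):=\sum_l P(l|k)\,[r(k,d(k),l)+\lambda w(l)].
\]

\subsection{Robust team Markov games}
For each $(k,a)$, the distribution of the next state lies in a nonempty finite set $\mathcal{P}_a(\cdot|k)$. Let $\mathcal{P}_d$ consist of all matrices whose $k$-th row lies in $\mathcal{P}_{d(k)}(\cdot|k)$ for every $k$.

\begin{definition}
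The worst-case value of $d$ is $v_d:=\min_{P\in\mathcal{P}_d}v_{(d,P)}$, and the robust team-optimal value is $v^*:=\max_d v_d$. The rule $d$ is $\epsilon$-robust team-optimal if $\|v_d-v^*\|\le\epsilon$.
\end{definition}

Put
\begin{equation}\label{rho}
\rho_{(k,a)}(w):=\min_{p\in\mathcal{P}_a(\cdot|k)}\sum_l p(l)\,[r(k,a,l)+\lambda w(l)],
\end{equation}
and define
\begin{align*}
(\Lo_dw)(k)&:=\rho_{(k,d(k))}(w),\\
(\Lo w)(k)&:=\max_{a\in\mathcal{A}}\rho_{(k,a)}(w).
\end{align*}
The \emph{sweep} of an operator $F$ overwrites $w(k)$ by $(Fw)(k)$ for $k=1,\ldots,m$ in turn. Denote the sweeps of $\Lo_{d,P}$, $\Lo_d$, and $\Lo$ by $\To_{d,P}$, $\To_d$, and $\Yo$. The following standard facts are proved in Appendix~A.

\begin{lemma}\label{lm1}
(a) These six operators are monotone $\lambda$-contractions, and each sweep has the same fixed point as its operator.
(b) For every $w$, we have $\To_dw=\min_{P\in\mathcal{P}_d}\To_{d,P}w$ and $\Yo w=\max_d\To_dw$. The rows and actions selected during the sweep attain these extrema in all entries.
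(c) The fixed points of $\Lo_d$ and $\Lo$ are $v_d$ and $v^*$.
\end{lemma}

The map $\To_{d,P}$ is affine. Its linear part $G_P$ satisfies $\|G_P\|\le\lambda$ by~(a), and is the matrix written $Q_d^{-1}R_d$ in~\cite{HCW}. By~(b), $\Yo$ is the operator of the same name there. As in~\cite{HCW}, let $\VB:=\{v:\Yo v\ge v\}$.

\section{Robust team-optimal policy seeking}
\subsection{The raTPI algorithm and its correction}
Fix $\epsilon>0$, non-negative integers $M_0,M_1,\ldots$, and a tolerance $\delta$ in the range used in~\cite{HCW},
\begin{equation}\label{tol}
0\le\delta<\frac{(1-\lambda)^2\epsilon}{2\lambda(1+\lambda)}.
\end{equation}
Set
\[
\theta:=\frac{\lambda\delta}{1-\lambda},\qquad
\tau:=\frac{(1-\lambda)\epsilon}{2\lambda}-\delta .
\]
The upper bound in~(\ref{tol}) is equivalent to $2\theta<\tau$.

Algorithm~\ref{alg} is raTPI written with one working vector $w$. Writing $d=d_{t+1}$, the \emph{original} evaluation rule~\cite[Eq.~(7)]{HCW} is
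\begin{equation}\label{old}
w(k)\leftarrow(\Lo_{d,P_t^*}w)(k)+\xi ,
\end{equation}
and the \emph{corrected} rule is
\begin{equation}\label{new}
w(k)\leftarrow\max\{u^t(k),\ (\Lo_dw)(k)+\xi\}.
\end{equation}
Here $\xi$ is an arbitrary error with $|\xi|\le\lambda\delta$, which may differ between updates. Rule~(\ref{new}) costs one minimization over $\mathcal{P}_{d(k)}(\cdot|k)$, but it still avoids the maximization over joint actions. We call $u^t(k)$ its \emph{floor}. Statements about all $t$ refer to the run with the stopping test disabled.

\begin{algorithm}
\caption{raTPI with evaluation rule (\ref{old}) or (\ref{new})}\label{alg}
\begin{algorithmic}[1]
\STATE Set $w=v^0$ and $t=0$.
\STATE (Improvement) For $k=1,\ldots,m$: compute $\tilde\rho_a$ within $\lambda\delta$ of $\rho_{(k,a)}(w)$ for each $a$; choose $d_{t+1}(k)\in\arg\max_a\tilde\rho_a$; record a minimizer in~(\ref{rho}) for this action as row $k$ of $P_t^*$; and set $w(k)\leftarrow\max_a\tilde\rho_a$.
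\STATE (Test) Set $u^t=w$. If $\|u^t-v^t\|<\tau$, return $d_{t+1}$.
\STATE (Evaluation) Repeat $M_t$ times: apply the evaluation rule for $k=1,\ldots,m$.
\STATE Set $v^{t+1}=w$, increase $t$ by one, and go to step~2.
\end{algorithmic}
\end{algorithm}

For rule~(\ref{old}) and $v^0\in\VB$, Theorems~3 and~4 of~\cite{HCW} make four claims.
\begin{itemize}
\item[C1.] If $\delta=0$, then $v^t$ increases to $v^*$.
\item[C2.] The algorithm stops and returns a rule $d$ with $\|v_d-v^*\|<\epsilon$.
\item[C3.] If $\delta=0$, estimate~(\ref{rate}) below holds with a matrix $P$ that is worst-case at $v^t$. If also $\|P-P'\|\to0$, its factor is at most $\lambda^{M_t+1}+o(1)$.
\item[C4.] The inexact iterates stay within $\theta$ of the exact ones.
\end{itemize}
Section~\ref{ex} refutes all four. For rule~(\ref{new}), we prove C1 and C2 in full and strengthen the second sentence of C3. The first sentence of C3 and claim C4 fail under both rules, and we prove amended versions.

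\subsection{The convergence analysis}
\subsubsection{The general form}
The idea is that an evaluation update cannot be too large, because $\Lo_d\le\Lo$, and cannot be too small, because of the floor.

\begin{theorem}\label{thm1}
Use rule~(\ref{new}), with any $\{M_t\}$, any $v^0\in\mathcal{V}$, and any $\delta$ satisfying~(\ref{tol}). Then (a) throughout iteration $t$, and in particular for $w=v^t$ and $w=u^t$,
\[
\|w-v^*\|\le E_t:=\theta+\lambda^t\|v^0-v^*\|;
\]
and (b) the algorithm stops after finitely many iterations and returns a rule $d$ with $\|v_d-v^*\|<\epsilon$.
\end{theorem}

\begin{IEEEproof}
(a) We have $\|v^0-v^*\|\le E_0$ and $\lambda E_t+\lambda\delta=E_{t+1}\le E_t$. Every iteration overwrites every entry. By induction over the updates, it therefore suffices to show that if $\|w-v^*\|\le E_t$, then an update of entry $k$ in iteration $t$ writes a number within $E_{t+1}$ of $v^*(k)$.

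An improvement update is within $\lambda\delta$ of $(\Lo w)(k)$, which is within $\lambda E_t$ of $v^*(k)$. An evaluation update is at least $u^t(k)$ and, since $\Lo_d\le\Lo$, at most $\max\{u^t(k),(\Lo w)(k)+\lambda\delta\}$. Both bounds are within $E_{t+1}$ of $v^*(k)$.

(b) By~(a), $\|u^t-v^t\|\le2E_t\to2\theta<\tau$, so the algorithm stops at some $t$. Write $u=u^t$ and $d=d_{t+1}$. When $u(k)$ was computed, each entry of $w$ came from $u$ or $v^t$, so $\|w-u\|<\tau$. Moreover, $u(k)$ was within $\lambda\delta$ of both $(\Lo w)(k)$ and $(\Lo_dw)(k)$. Hence, for $F=\Lo$ and $F=\Lo_d$,
\[
\|u-Fu\|<\lambda\delta+\lambda\tau=(1-\lambda)\epsilon/2 .
\]
The fixed point $z$ of $F$ satisfies $\|u-z\|\le\|u-Fu\|+\lambda\|u-z\|$. Thus $\|u-v^*\|$ and $\|u-v_d\|$ are both less than $\epsilon/2$.
\end{IEEEproof}

\begin{remark}
Part~(a) replaces C4: exact and inexact iterates differ by at most $\theta+2\lambda^t\|v^0-v^*\|$. The term $\theta$ is sharp. With one state, $M_t\equiv0$, and all errors equal to $\lambda\delta$, the iterates tend to $v^*+\theta$. In particular, the convergence to $v^*$ asserted for $\delta>0$ in~\cite[Theorem~2(a)]{HCW} does not hold.
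\end{remark}

\subsubsection{The exact form}
For $\delta=0$, Theorem~\ref{thm1} already gives geometric convergence to $v^*$. It remains to prove monotonicity and the finer rates.

\begin{theorem}\label{thm2}
Use rule~(\ref{new}), with any $\{M_t\}$, $\delta=0$, and $v^0\in\VB$. Then
(a) $v^{t+1}=\To_{d_{t+1}}^{M_t+1}v^t$, and $v^t$ increases to $v^*$;
(b) for every $t$ and every $d^*$ with $\To_{d^*}v^*=v^*$, there are $P'\in\mathcal{P}_{d^*}$ and a matrix $P\in\mathcal{P}_{d_{t+1}}$, worst-case in one of the sweeps of iteration $t$, such that
\begin{multline}\label{rate}
\|v^{t+1}-v^*\|\le\Big(\|G_P-G_{P'}\|\frac{1-\lambda^{M_t}}{1-\lambda}\\
+\lambda^{M_t+1}\Big)\|v^t-v^*\|;
\end{multline}
and (c) $\|v^{t+1}-v^*\|\le\lambda^{M_t+1}\|v^t-v^*\|$ for all large $t$.
\end{theorem}

\begin{IEEEproof}
Write $d=d_{t+1}$, $M=M_t$, and $x_j=\To_d^jv^t$, so that $x_1=\Yo v^t=u^t$.

(a) If $v^t\in\VB$, then $x_0\le x_1$, and monotonicity gives $x_0\le x_1\le x_2\le\cdots$. The floor therefore has no effect, and $v^{t+1}=x_{M+1}\ge v^t$. Also $\Yo v^{t+1}\ge x_{M+2}\ge v^{t+1}$, so $v^{t+1}\in\VB$. By induction the sequence increases, and its limit is $v^*$ by Theorem~\ref{thm1}.

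(b) Put $e_j=v^*-x_j$, which is non-negative for $j\le M+1$ by~(a). Choose $P_j$ with $\To_{d,P_j}x_j=x_{j+1}$, and $P'$ with $\To_{d^*,P'}x_0=\To_{d^*}x_0$. By Lemma~\ref{lm1}(b), $\To_{d^*,P'}v^*\ge v^*$ and
\[
\To_{d,P_j}x_0\ge\To_dx_0=\Yo x_0\ge\To_{d^*,P'}x_0\ge v^*-G_{P'}e_0 .
\]
Since $x_{j+1}=\To_{d,P_j}x_0+G_{P_j}(e_0-e_j)$, it follows that
\[
0\le e_{j+1}\le(G_{P'}-G_{P_j})e_0+G_{P_j}e_j\qquad(j\le M).
\]
Let $P$ maximize $\|G_P-G_{P'}\|$ among $P_0,\ldots,P_M$. Then $\|e_{j+1}\|\le\|G_P-G_{P'}\|\|e_0\|+\lambda\|e_j\|$. Applying this for $j=1,\ldots,M$, starting from $\|e_1\|\le\lambda\|e_0\|$, gives~(\ref{rate}).

(c) There are finitely many decision rules, so from some time on, every selected rule $d$ is one that is selected infinitely often. Passing to the limit in $\To_dv^t=\Yo v^t$ along those times gives $\To_dv^*=v^*$. Now use~(a) and the contraction property of $\To_d$.
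\end{IEEEproof}

\subsubsection{The original rule}
The next proposition records what we can retain without changing the algorithm. It is not used above, and its proof is in Appendix~B.

\begin{proposition}\label{prop1}
Use rule~(\ref{old}).
(a) Any returned rule satisfies $\|v_d-v^*\|<\epsilon$. If $M_t\equiv0$, all of Theorem~\ref{thm1} holds.

Suppose further that $\delta=0$.
(b) If $v^0\in\VB$ and the recorded rows remain minimizers throughout each evaluation, Theorem~\ref{thm2} holds with $P=P_t^*$.
(c) If $v^t\to v^*$, the conclusion of Theorem~\ref{thm2}(c) holds.
(d) If $\lambda<1/3$, then for every $v^0$ and $\{M_t\}$ we have $v^t\to v^*$ and the algorithm stops. For each $\lambda\in(1/3,1/2)$, convergence fails for some game, some $v^0\in\VB$, and all sufficiently large constant $M_t$.
\end{proposition}

\section{Counterexamples}\label{ex}
The first three examples use one game with two states, two joint actions $a,b$, parameters $\alpha,\beta\ge0$, and $\lambda=3/4$. State~2 is absorbing with payoff $0$. In state~1, action $b$ stays with payoff $\beta$. Under action $a$, the uncertainty set consists of two point masses: stay with payoff $2$, or move to state~2 with payoff $\alpha$.

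We start from $v^0=0\in\VB$, as recommended in~\cite[Remark~1]{HCW}. The second entry remains $0$. In terms of the first entry $x$,
\[
\rho_{(1,a)}=\min\{2+\lambda x,\alpha\},\qquad\rho_{(1,b)}=\beta+\lambda x,
\]
and $v^*(1)=\max\{\min\{8,\alpha\},4\beta\}$.

\begin{example}[C1 and C2 fail under the original rule]
Take $\alpha=4$, $\beta=0$, $\delta=0$, $\epsilon\le8$, and any $M_t\ge3$. Then $v^*(1)=4$ and $\mu:=\lambda^{M_t+1}<1/3$. Let $x=v^t(1)$.
\begin{itemize}
\item If $0\le x<8/3$, then $2+\lambda x<4$. The algorithm selects $a$ and freezes ``stay'', so $v^{t+1}(1)=8-\mu(8-x)\in(16/3,8)$.
\item If $16/3<x<8$, then $\lambda x>4$. The algorithm selects $b$, so $v^{t+1}(1)=\mu x\in(0,8/3)$.
\end{itemize}
The iterates alternate between these intervals forever. The residual $\|u^t-v^t\|$ equals $2-x/4$ in the first case and $x/4$ in the second. It always exceeds $4/3\ge\epsilon/6=\tau$, so the algorithm never stops.
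\end{example}

This example also locates the errors in~\cite{HCW}. Lemma~6 there says that $\VB$ is invariant, but $v^1\notin\VB$. Lemma~4 there says that $\max_d\max_P\To_{d,P}^{M+1}$ fixes $v^*$, but it sends the first entry to $8-4\lambda^{M+1}>4$. Adding only the floor to~(\ref{old}) would leave the overshoot $v^1(1)>v^*(1)$ unchanged.

\begin{example}[C3 must be amended]
Take $\alpha=3$, $\beta=1$, $\delta=0$, and $M_0=4$. Then $v^*(1)=4$ and $d^*(1)=b$, while at $v^0$ the unique choice is $a$ with ``stay''. Both matrices in C3 are the identity, so C3 asserts $\|v^1-v^*\|\le4\lambda^5<1$. But $v^1(1)=8(1-\lambda^5)>6$ under~(\ref{old}), and $v^1(1)=3$ under~(\ref{new}).
\end{example}

\begin{example}[C4 must be amended]
Take $\alpha=\epsilon=M_0=1$ and $\beta=1-\lambda\delta/2$, with $\delta>0$ small. Under either rule, the exact run selects $a$ and gives $v^1(1)=1$. A single error $+\lambda\delta$ in $\rho_{(1,b)}$ makes it select $b$ and gives $v^1(1)=\beta+\lambda(\beta+\lambda\delta)$. As $\delta\to0$, the difference tends to $3/4$, whereas $\theta\to0$.
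\end{example}

\begin{example}[Renewed minimization alone does not give C2]
Take $\lambda=1/4$, $\epsilon=9$, $\delta=8$, and $M_t\equiv1$. Then~(\ref{tol}) holds, $\lambda\delta=2$, and $\tau=11/2$. There are three states and no uncertainty. State~3 is absorbing with payoff $0$ and is updated exactly. States~1 and~2 move to state~3, with payoff $0$ under $a$ and $-3$ under $b$. Start from $(-5,-5,0)\in\VB$ and omit the floor.

In each iteration, give a state of value $-5$ the improvement errors $+2$, so that $u^t=2$ there. Give the other transient state the errors $-2$ on $a$ and $+2$ on $b$. It selects $b$, and the evaluation error $-2$ leaves it at $-5$. Exchanging the two roles each time keeps $\|u^t-v^t\|\ge7>\tau$ forever.
\end{example}

\section{Conclusions and future work}
The convergence theorem of~\cite{HCW} does not hold for raTPI as originally defined. With evaluation rule~(\ref{new}), one invariant gives the error bound and finite termination, with the original stopping test and tolerance range. Monotone convergence and the eventual rate $\lambda^{M_t+1}$ follow in the exact case. The price is a minimization in every evaluation update. It would be useful to know how many of these minimizations can be skipped without losing the bound in Theorem~\ref{thm1}.

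\appendix
\subsection{Proof of Lemma~\ref{lm1}}
(a) The sum in~(\ref{rho}) is nondecreasing and $\lambda$-Lipschitz in $w$, and minima and maxima preserve both properties. This covers $\Lo_{d,P}$, $\Lo_d$, and $\Lo$. Now run a sweep from $x$ and from $y$. By induction on $k$, the working vectors stay within $\|x-y\|$ of each other, and the overwritten entries are within $\lambda\|x-y\|$. If $x\le y$, the working vectors also stay ordered. Finally, the sweep of $F$ leaves the fixed point of $F$ unchanged, and a contraction has exactly one fixed point.

(b) Since $\Lo_d\le\Lo_{d,P}$ and $\Lo_d\le\Lo$, the same induction gives $\To_d\le\To_{d,P}$ and $\To_d\le\Yo$. A sweep visits each state once. Its minimizing rows therefore form a matrix in $\mathcal{P}_d$, its maximizing actions form a decision rule, and these give equality.

(c) If $F\le F'$ are monotone contractions with fixed points $z$ and $z'$, then $z\le F'z\le(F')^2z\le\cdots\to z'$. So the fixed point $z$ of $\To_d$ is at most every $v_{(d,P)}$, with equality for the $P$ that attains~(b) at $w=z$. Hence $z=v_d$. In the same way, the fixed point of $\Yo$ is at least every $v_d$ and equals one of them, so it is $v^*$.

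\subsection{Proof of Proposition~\ref{prop1}}
(a) The bound on the returned rule in Theorem~\ref{thm1}(b) uses only the last improvement sweep. If $M_t\equiv0$, no evaluation rule is ever applied.

(b) Each evaluation sweep is then a sweep of $\Lo_d$. The run is that of Theorem~\ref{thm2}(a), and we may take every $P_j=P_t^*$.

(c) Let $\To=\To_{d_{t+1},P_t^*}$, so that $\To v^t=\Yo v^t$ and $v^{t+1}=\To^{M_t+1}v^t$. Apply the proof of Theorem~\ref{thm2}(c) to the finitely many pairs $(d,P)$.

(d) The first part is a contraction estimate of the kind used in~\cite{PA,WS}. With $\To$ as in~(c) and $E=\|v^t-v^*\|$, we have $\|\To v^t-v^*\|\le\lambda E$, and hence $\|\To^{j+1}v^t-\To^jv^t\|\le\lambda^j(1+\lambda)E$. Summing over $j\ge1$ gives
\[
\|v^{t+1}-v^*\|\le\lambda E+\frac{\lambda(1+\lambda)}{1-\lambda}E=\frac{2\lambda}{1-\lambda}E .
\]
For $\lambda<1/3$, it follows that $v^t\to v^*$ and $u^t-v^t\to0$.

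Now let $1/3<\lambda<1/2$. Choose $\gamma\in(0,1)$ with $\lambda\gamma>1-2\lambda$, and an odd $m$ with $\gamma^{m-1}<\lambda$. Put $z_k=\gamma^k$. In state $k$, action $b$ stays with payoff $-(1-\lambda)z_k$. Under $a$, the adversary either stays with payoff $(1-\lambda)z_k$ or moves to $k+1$ (cyclically) with payoff $0$. The improvement update thus clips $\lambda w(k+1)$ to the interval with endpoints $\lambda w(k)\pm(1-\lambda)z_k$. Strictly above this interval it selects the self-loop of value $z_k$, and strictly below it the self-loop of value $-z_k$.

Let $y(k)=(-1)^kz_k$. A sweep from $\pm y$ selects, with strict inequalities, the self-loops of value $\mp y$. For $k<m$, this is because $\lambda z_{k+1}>(1-2\lambda)z_k$. For $k=m$, it is because the updated first entry is $\pm(1-2\lambda)z_1$ and $\lambda z_1>z_m$. The same selections are therefore made on small disjoint balls around $y$ and $-y$. An iteration shrinks the distance to the value of the selected loops by the factor $\lambda^{M_t+1}$, so for large $M_t$ it maps each ball into the other.

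Finally, take $v^0(k)=-z_k$ for odd $k$ and $v^0(k)=-C$ for even $k$, with $C$ large. The first sweep selects the self-loops of value $y$, using $\lambda z_1>z_m$ at $k=m$. It fixes the odd entries and raises the even ones, so $v^0\in\VB$. For large $M_0$, the vector $v^1$ lies in the ball around $y$, and the iterates alternate from then on.

\end{document}
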